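\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Slope and Speed: A Short Proof of the Learning-Time Guarantee\\ for Token-Level Teacher Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In on-policy distillation, a student can be assigned a different teacher at every token. Wei, Woo, Ozkara, and Park analyzed this choice for log-linear models. Their main theorem says that the teacher with closer features gives the larger initial gradient, and that the time to reach a nearby loss level scales as the inverse square of that gradient's norm. We give a simpler proof with the same hypotheses and constants. The idea is to follow gradient descent by distance traveled. After distance $s$, both the slope of the loss and the speed of the iterates are within $\Lambda s$ of the initial gradient norm, where $\Lambda$ is the smoothness constant. Dividing the required loss reduction by the slope, and then by the step length, gives both time bounds.
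\end{abstract}

\section{Introduction}

On-policy distillation (OPD) trains a student language model on its own generations, with a teacher supplying a target distribution for each token \citep{agarwal2024}. When several teachers are available, one must decide which of them to use at each prefix. \citet{wei2026} propose choosing the teacher whose features are closest to the student's. Their main result (their Theorem~1, stated in full as their Theorem~4) supports this rule with upper and lower bounds on the student's learning time.

Their proof is the only one we know of. It bounds the gradient norms between two geometric sequences, sums the resulting loss reductions, solves for the iteration count with logarithms, and then estimates those logarithms. Neither powers nor logarithms appear in the final bounds. In this note we obtain those bounds directly.

Our contributions are the following.
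\begin{itemize}[itemsep=1pt, parsep=0pt, topsep=2pt]
\item We replace the four stages above with one observation about the path of gradient descent and the area of a trapezoid (Lemma~\ref{lem:time}).
\item We deduce the full theorem from first principles, including an explicit smoothness constant. The companion guarantee for confidence-based routing follows from the same lemma.
\end{itemize}

The theorem and the calculations specific to log-linear models are due to \citet{wei2026}; what is new here is the proof of the time bounds. Appendix~\ref{app:related} describes earlier work and the ideas we borrow.

\section{Preliminaries}
\label{sec:prelim}

We work at one fixed prefix, which we drop from the notation. Let $\V$ be a finite vocabulary. The student has fixed features $\phi:\V\to\R^d$ and a trainable head $\theta\in\R^d$. Teacher $i\in\{1,2\}$ has fixed features $\psi_i:\V\to\R^d$ and a fixed head $\omega_i\in\R^d$. The policies and losses are
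\[
\pi_\theta(v)\propto e^{\theta^\top\phi(v)},\qquad
\pi_{T_i}(v)\propto e^{\omega_i^\top\psi_i(v)},\qquad
L_i(\theta):=\mathrm{KL}(\pi_\theta\,\|\,\pi_{T_i}).
\]
Training against either teacher starts from the same head $\theta_0$ and uses the same learning rate $\eta>0$:
\[
\theta^{(i)}_0=\theta_0,\qquad
\theta^{(i)}_{n+1}=\theta^{(i)}_n-\eta\nabla L_i(\theta^{(i)}_n).
\]
All norms are Euclidean. The feature discrepancy and the initial gradient norm are
\[
D_i:=\E_{\pi_{\theta_0}}\|\phi-\psi_i\|^2,\qquad a_i:=\|\nabla L_i(\theta_0)\|.
\]
Given a target $0<\varepsilon<\min_i L_i(\theta_0)$, the required loss reduction and the learning time are
\[
\delta_i:=L_i(\theta_0)-\varepsilon,\qquad
N_i(\varepsilon):=\inf\{n\ge0: L_i(\theta_n^{(i)})\le\varepsilon\}.
\]

\section{Theoretical Analysis of Learning Time}

\subsection{Representation-Based Routing}

We first state the result in short form. Appendix~\ref{app:proofs} contains the assumptions, the full statement (Theorem~\ref{thm:full}), and the complete proof.

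\begin{theorem}[Learning time guarantee of \citealp{wei2026}, abridged]
\label{thm:abridged}
Under Assumptions~\ref{ass:white}--\ref{ass:heads}, $D_1<D_2$ implies $a_1>a_2$. If the ratios $\delta_i/a_i^2$ are small enough, then for all sufficiently small $\eta$,
\[
N_1(\varepsilon)=O\!\left(\frac{\delta_1}{\eta a_1^2}\right),\qquad
N_2(\varepsilon)=\Omega\!\left(\frac{\delta_2}{\eta a_2^2}\right).
\]
\end{theorem}

\paragraph{Proof sketch.}
The comparison $a_1>a_2$ is read off from the formula for the initial gradient. For the time bounds, join the iterates by straight segments and walk along them. After distance $s$, the downhill slope lies between $a_i-\Lambda s$ and $a_i+\Lambda s$. So does the speed, meaning the step length divided by $\eta$. Descending a height $\delta_i$ therefore takes a distance of about $\delta_i/a_i$, which is covered in steps of length about $\eta a_i$. One factor of $a_i$ in the theorem comes from the slope, and the other from the speed.

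\subsection{Confidence-Based Routing}

The argument for the time bounds applies to any loss with a Lipschitz gradient. It therefore also covers Theorem~2 of \citet{wei2026}, in which the teachers share their features and are compared by entropy. We record this as Corollary~\ref{cor:confidence} in Appendix~\ref{app:confidence}.

\section{Conclusion}

Smoothness limits how much the gradient changes per unit distance. Once progress is also measured by distance, the estimates behind the learning-time guarantee become linear, and there is no recurrence to solve. The guarantee remains a local one, for a single prefix and a target close to the initial loss. It would be interesting to know when feature alignment also predicts the time to reach a loss near the optimum.

\subsection*{AI use statement}
An AI system developed the argument and wrote this note.

\appendix

\section{Related Work}
\label{app:related}

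\paragraph{Learning time in OPD.}
The closest work is \citet{wei2026}. Our Lemma~\ref{lem:derivatives} merges their gradient and Hessian calculations into one calculation along a line, and our comparisons of initial gradients follow theirs. Our Lemma~\ref{lem:time} replaces their Lemma~5, their Proposition~1, and the proof of their Theorem~4. Their Proposition~1 gives intermediate logarithmic bounds that are finer than the theorem; we neither use nor recover these. Their diversity guarantee is a separate result, which we do not treat. \citet{strauss2026} prove optimization-time separations of a different kind, between OPD objectives.

\paragraph{Lengths of gradient trajectories.}
Comparing the decrease of a function with the arc length of a gradient curve is a classical idea of {\L}ojasiewicz; see \citet{bolte2010}. \citet{oymak2019} and \citet{gupta2021} bound the path length of gradient descent under curvature conditions. The usual proof of the descent lemma integrates a Lipschitz gradient along one segment \citep{nesterov2004}. We perform that integration along the whole path, and use the same arc length to control the step lengths.

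\paragraph{Quadratic majorants.}
The condition $2\Lambda\delta<a^2$ in Lemma~\ref{lem:time} has the form of Kantorovich's condition for Newton's method. Our distance $S_-$ is the smaller root of his majorant $\delta-as+\Lambda s^2/2$; see \citet{ferreira2009}. \citet{gragg1974} give two-sided error bounds in that setting. No result from this literature is used below.

\section{Proofs for Representation-Based Routing}
\label{app:proofs}

In Appendix~\ref{app:derivatives} we state the assumptions and differentiate the loss. In Appendix~\ref{app:time} we bound the learning time and prove the theorem.

\subsection{Initial Gradient and Smoothness}
\label{app:derivatives}

The hypotheses are those of \citet{wei2026}. Throughout, $W:=\max_i\|\omega_i\|$.

\begin{assumption}[Whitening and alignment]
\label{ass:white}
Under $\pi_{\theta_0}$, the features $\phi,\psi_1,\psi_2$ have mean zero and covariance $I_d$, and $\E_{\pi_{\theta_0}}[\phi\psi_i^\top]=\rho_iI_d$ for some $\rho_i\in[0,1]$.
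\end{assumption}

\begin{assumption}[Bounded features]
\label{ass:bounded}
There is a $B>0$ with $\|\phi(v)\|\le B$ and $\|\psi_i(v)\|\le B$ for all $v$ and $i$.
\end{assumption}

\begin{assumption}[Comparable heads]
\label{ass:heads}
We have $\|\omega_1\|=\|\omega_2\|=W>0$ and $\omega_1^\top\theta_0=\omega_2^\top\theta_0=b$, where $b\le W^2\rho_2$.
\end{assumption}

\begin{lemma}[Derivatives of the loss]
\label{lem:derivatives}
Under Assumptions~\ref{ass:white} and~\ref{ass:bounded}, $\nabla L_i(\theta_0)=\theta_0-\rho_i\omega_i$, and $\nabla L_i$ is Lipschitz with constant
\[
\Lambda_0:=B^2\bigl[1+4(\log|\V|+WB)\bigr].
\]
\end{lemma}

\begin{proof}
Let primes denote derivatives in $\theta$ along a unit vector $\xi$, and let $\E$ denote expectation under $\pi_\theta$. Set
\[
z:=\xi^\top(\phi-\E\phi),\qquad \ell:=\log\pi_\theta-\omega_i^\top\psi_i,
\]
so that $L_i$ equals $\E\ell$ plus a constant. We have $\E z=0$, $\pi_\theta'=z\pi_\theta$, $\ell'=z$, and $z'=-\E z^2$. Hence
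\[
L_i'=\E[z\ell],\qquad L_i''=\E z^2+\E\bigl[(z^2-\E z^2)\,\ell\bigr].
\]
At $\theta_0$ we have $z=\xi^\top\phi$, and $\ell$ equals $\theta_0^\top\phi-\omega_i^\top\psi_i$ plus a constant. Assumption~\ref{ass:white} then gives $L_i'=\xi^\top(\theta_0-\rho_i\omega_i)$.

At any $\theta$ we have $\E z^2\le B^2$ and $0\le z^2\le4B^2$, so $|z^2-\E z^2|\le4B^2$. Also $\E|\ell|\le\log|\V|+WB$, because the entropy of $\pi_\theta$ is at most $\log|\V|$. Thus $|L_i''|\le\Lambda_0$ for every $\xi$, which bounds the operator norm of the Hessian.
\end{proof}

\subsection{Learning-Time Separation}
\label{app:time}

The next lemma contains the whole optimization argument.

\begin{lemma}[Slope and speed]
\label{lem:time}
Let $L:\R^d\to\R$ have a $\Lambda$-Lipschitz gradient, and let $\theta_{n+1}=\theta_n-\eta\nabla L(\theta_n)$ with $0<\eta\Lambda\le1$. Put $a:=\|\nabla L(\theta_0)\|$ and suppose $0<2\Lambda\delta<a^2$. Then the first index $N$ with $L(\theta_N)\le L(\theta_0)-\delta$ exists and satisfies
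\[
\frac{\delta}{\eta(a^2+2\Lambda\delta)}\le N\le\left\lceil\frac{\delta}{\eta(a^2-2\Lambda\delta)}\right\rceil .
\]
\end{lemma}

\begin{proof}
Join consecutive iterates by segments, and let $P(s)$ be the loss reduction after distance $s$ along this path. Let $s_n$ be the distance at which $\theta_n$ is reached and let $h_n:=\|\nabla L(\theta_n)\|$, so that $s_{n+1}-s_n=\eta h_n$. The segment leaving $\theta_n$ points along $-\nabla L(\theta_n)$, so the slope $P'$ on it starts at $h_n$. The gradient changes by at most $\Lambda$ per unit distance, which gives
\[
|h_n-a|\le\Lambda s_n,\qquad\quad
|P'(s)-h_n|\le\Lambda(s-s_n)\le h_n\quad\text{for } s_n<s<s_{n+1}.
\]
Thus $P$ is nondecreasing, and $a-\Lambda s\le P'(s)\le a+\Lambda s$ away from the vertices.

Put $a_\pm:=\sqrt{a^2\pm2\Lambda\delta}$, and define $S_\pm>0$ by $a\pm\Lambda S_\pm=a_\pm$. The trapezoid under each slope bound has area
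\[
\int_0^{S_\pm}(a\pm\Lambda s)\,ds=\frac{|a_\pm^2-a^2|}{2\Lambda}=\delta,
\qquad\text{and in particular}\qquad a_-S_-\le\delta\le a_+S_+ .
\]
So $P(s_n)<\delta$ if $s_n<S_+$, and $P(s_n)\ge\delta$ if $s_n\ge S_-$. By the bound on $h_n$, steps that start before $S_+$ have length at most $\eta a_+$, and steps that start before $S_-$ have length at least $\eta a_->0$. Counting steps,
\[
\frac{\delta}{\eta a_+^2}\le\frac{S_+}{\eta a_+}\le N
\le\left\lceil\frac{S_-}{\eta a_-}\right\rceil\le\left\lceil\frac{\delta}{\eta a_-^2}\right\rceil .\qedhere
\]
\end{proof}

\begin{theorem}[Full version of Theorem~\ref{thm:abridged}]
\label{thm:full}
Suppose Assumptions~\ref{ass:white}--\ref{ass:heads} hold.
\begin{enumerate}[label=(\alph*), itemsep=2pt, topsep=2pt]
\item We have $D_1<D_2$ if and only if $\rho_1>\rho_2$, and in that case $a_1>a_2$.
\item Let $\Lambda$ be any common Lipschitz constant of $\nabla L_1$ and $\nabla L_2$. Suppose that $\kappa\in(0,1)$, $0<\eta\Lambda\le\kappa$, and $2\Lambda\delta_i\le\kappa a_i^2$ for $i=1,2$. Then, for each $i$,
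\begin{equation}
\left\lceil\frac{\delta_i}{(1+\kappa)\eta a_i^2}\right\rceil
\le N_i(\varepsilon)\le
\left\lceil\frac{\delta_i}{(1-\kappa)\eta a_i^2}\right\rceil .
\label{eq:main}
\end{equation}
In particular, $N_1(\varepsilon)=O(1+\delta_1/(\eta a_1^2))$ and $N_2(\varepsilon)=\Omega(\delta_2/(\eta a_2^2))$, where the implied constants depend on $\kappa$ alone.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:derivatives}, every $\Lambda\ge\Lambda_0$ is allowed. This includes the value $B^2[1+5(\log|\V|+WB)]$ used by \citet{wei2026}.

\begin{proof}
For (a), Assumption~\ref{ass:white} gives $D_i=2d(1-\rho_i)$. Lemma~\ref{lem:derivatives} gives $a_i^2=W^2\rho_i^2-2b\rho_i+\|\theta_0\|^2$. This quadratic in $\rho_i$ is strictly increasing on $[b/W^2,\infty)$, which contains $\rho_2$.

For (b), apply Lemma~\ref{lem:time} to $L_i$ with $\delta=\delta_i$. We have $a_i^2+2\Lambda\delta_i\le(1+\kappa)a_i^2$ and $a_i^2-2\Lambda\delta_i\ge(1-\kappa)a_i^2$. The lower bound can be rounded up because $N_i(\varepsilon)$ is an integer.
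\end{proof}

When $\eta\le\delta_1/a_1^2$, the additive $1$ is absorbed, which gives Theorem~\ref{thm:abridged}. For such $\eta$, \eqref{eq:main} also yields
\[
N_1(\varepsilon)\le\frac{2(1+\kappa)}{1-\kappa}\cdot\frac{\delta_1}{\delta_2}\cdot\frac{a_2^2}{a_1^2}\cdot N_2(\varepsilon).
\]
This is the comparison that \citet{wei2026} abbreviate as $N_1\lesssim N_2$.

\paragraph{On the role of the loss gaps.}
Their abridged statement suppresses the $\delta_i$, while their full statement keeps them, as ours does. The following example, which is not part of the proof, shows that the factor $\delta_1/\delta_2$ cannot be dropped. Take $\V=\{\pm1\}^2$, $d=1$, $\theta_0=0$, $\omega_1=\omega_2=W$, and
\[
\phi(v)=\psi_1(v)=(v_1+v_2)/\sqrt2,\qquad \psi_2(v)=v_1 .
\]
The assumptions hold with $\rho_1=1$, $\rho_2=1/\sqrt2$, and $b=0$, so $a_1^2=W^2$ and $a_2^2=W^2/2$. The initial losses are $L_1(0)=2\log\cosh(W/\sqrt2)$ and $L_2(0)=\log\cosh W$. For $\varepsilon:=L_2(0)-W^6$ we get $\delta_2=W^6$ and $\delta_1=W^4/24+O(W^6)$. For small $W$ and any $\eta\le W^4$, \eqref{eq:main} applies with $\Lambda=\Lambda_0$ and $\kappa=1/2$. It gives $N_1(\varepsilon)/N_2(\varepsilon)=\Omega(W^{-2})$ as $W\to0$, although $D_1<D_2$.

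\section{Proof for Confidence-Based Routing}
\label{app:confidence}

Let $H_i$ denote the entropy of $\pi_{T_i}$.

\begin{corollary}[Theorem~2 of \citealp{wei2026}]
\label{cor:confidence}
Suppose Assumptions~\ref{ass:white} and~\ref{ass:bounded} hold with $\psi_1=\psi_2=\psi$ and $\rho_1=\rho_2=\rho>0$. Let $\omega_i=W_iu$ for a unit vector $u$ and scalars $W_i>0$ satisfying $\rho W_i\ge\beta:=u^\top\theta_0$. If $H_1<H_2$, then $a_1>a_2$. Moreover, part~(b) of Theorem~\ref{thm:full} holds unchanged.
\end{corollary}

\begin{proof}
The entropy of $p_w\propto e^{wu^\top\psi}$ has derivative $-w\operatorname{Var}_{p_w}(u^\top\psi)\le0$ for $w>0$. Hence $H_1<H_2$ forces $W_1>W_2$. Lemma~\ref{lem:derivatives} gives $a_i^2=(\rho W_i-\beta)^2+\|\theta_0\|^2-\beta^2$, so $a_1>a_2$. The proof of Theorem~\ref{thm:full}(b) did not use Assumption~\ref{ass:heads}, and so it applies here.
\end{proof}

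\end{document}
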